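# Shared Irrelevant Covariates and Bertrand Competition Yield Cournot Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several firms compete in prices without knowing the demand function. Each uses greedy iterated least squares (GILS): it regresses its own sales on its own prices, period fixed effects and some demand covariates, and then charges the prices that maximize fitted profit. The covariates are pure noise. Qiang and Bayati (2016) proposed that such "astrology reports" supply the price experimentation that a greedy monopolist lacks.

We prove that under competition they determine which equilibrium is played. Prices converge to the Bertrand equilibrium if and only if no two rivals use a common covariate. In a symmetric market where all covariates are shared and demand shocks are independent, prices converge almost surely to the *Cournot* equilibrium. If the shocks are identical, they converge to the *monopoly* price. One formula covers the intermediate cases. A single covariate suffices and the initial prices do not matter. With many covariates, the results survive forced experimentation of the usual square-root order.

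*Key words:* dynamic pricing, demand covariates, algorithmic collusion, Cournot equilibrium

## 1. Introduction

Firms that price by algorithm routinely add outside data to their demand models, and competitors often obtain these data from the same sources. Many of the variables turn out to have no effect on demand. Including them appears harmless, because their estimated coefficients vanish as sales accumulate.

Qiang and Bayati (2016) pointed out that such variables still affect learning. A greedy seller's prices respond to the errors in its estimated coefficients, so an irrelevant covariate runs a small price experiment on the seller's behalf. They studied a monopolist, and asked what this phenomenon does in other sequential decision problems.

In this paper we ask what happens when competitors read the same astrology report. Suppose that, by chance, one seller charges more to customers with a favorable horoscope. Its rival then really does sell more to those customers, and responds by charging them more. The two accidental experiments become correlated, and both sellers underestimate the price sensitivity of demand. *The experiments die out, but the bias they create is permanent, and it has an exact economic description.* For symmetric sellers we obtain the following limits.

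| Irrelevant covariates | Demand shocks across sellers | Almost sure limit |
|---|---|---|
| private | any nonnegative correlation | Bertrand |
| shared | independent | Cournot |
| shared | identical | joint monopoly |

No seller observes a rival's prices or sales, and none chooses a quantity or a capacity. Every seller correctly learns that the covariates are irrelevant, so the limiting prices do not depend on the covariates' values. For general asymmetric markets, we show that one covariate shared by two rivals raises every seller's long-run price.

The analysis rests on a separation of time scales. The response of prices to the covariates evolves on the scale $\log t$, while the estimated slopes evolve on the scale $\log\log t$. The fast part has a covariance given by a Lyapunov equation. A maximum principle then gives global convergence of the slow part.

### 1.1. Organization of the paper

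Section 2 reviews related work and Section 3 defines the model. Section 4 states the results, Section 5 evaluates them in an example, and Section 6 discusses their scope. Proofs are in Appendix A. Appendix B gives the exact limit for asymmetric duopolies.

## 2. Related Literature

Greedy least squares can fail to learn even without competition (Lai and Robbins 1982, den Boer and Zwart 2014, Keskin and Zeevi 2014). Qiang and Bayati (2016) prove logarithmic regret with covariates, assuming known demand at an incumbent price and a separation condition. Bastani et al. (2021) and Kannan et al. (2018) show that diverse covariates can replace exploration in bandits. We take from Qiang and Bayati the idea that irrelevant covariates generate experiments. We do not use an incumbent price or a separation condition.

Least squares pricing that omits competitors' prices goes back to Kirman (1975). Cooper et al. (2015) exhibit a continuum of limits that depend on initial conditions. Hansen et al. (2021) identify correlated experiments as a source of supracompetitive prices.

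Three recent papers are closest to ours. Light and Wang (2026) show that a *given* correlation between experiments leads to a conjectural variations equilibrium. Our formula (6) is the same omitted-variable calculation. Wu and Zeevi (2026) obtain Bertrand prices under persistent exploration and path-dependent limits under sublinear exploration. Baek et al. (2026) show, in a fluid limit, that correlation can arise endogenously and raise prices when initial exploration lies in certain cones.

In these papers, a supracompetitive limit depends on an assumed correlation of experiments, on the initial conditions, or on the sample path. Here the correlation is derived, and the limit is a function of the market and of who uses which data. To our knowledge, both this conclusion and the appearance of the Cournot equilibrium are new. Our regression differs from theirs in having covariates and period fixed effects, so the results do not conflict.

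Kreps and Scheinkman (1983), whose title we echo, obtain Cournot outcomes from price competition through capacity commitments. Singh and Vives (1984) compare the two equilibria for differentiated products. In Woodford (1990), agents learn to condition their actions on a sunspot, whereas our sellers learn to ignore it. Our proof uses the averaging idea of two-time-scale stochastic approximation (Borkar 1997), with the necessary estimates proved directly.

## 3. Problem Formulation

### 3.1. Model Setting

There are $n$ sellers. In each period $t=1,2,\dots$ they serve $N+1$ customers, or local markets, indexed by $k$. Customer $k$ has covariates $x_{tk}\in\mathbb R^m$ and is offered prices $p_{tk}\in\mathbb R^n$, measured net of marginal cost. The vector of demands is
$$D_{tk}=\alpha_t-Bp_{tk}+\varepsilon_{tk}.\tag{1}$$
The covariates do not appear in (1). We make the following assumptions.

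- **Substitutes.** $B_{ij}\le0$ for $i\ne j$, and every row sum of $B$ is positive. Also $B_{ij}<0$ if and only if $B_{ji}<0$, in which case $i$ and $j$ are *rivals*. The graph of rivals is connected.
- **Market size.** The sequence $\alpha_t$ is deterministic, and its running averages converge to a vector $\alpha$ with positive entries.
- **Noise.** The vectors $x_{tk}\sim N(0,I_m)$ and $\varepsilon_{tk}\sim N(0,\Sigma)$ are all independent. We assume $\Sigma_{ii}>0$ and $\Sigma_{ij}\ge0$, and allow $\Sigma$ to be singular.
- **Sample size.** $N\ge2m$.

Seller $i$ observes its own prices and demands, and the covariates in a set $I_i\subseteq\{1,\dots,m\}$. For a nonempty set $S$ of sellers, $w_S$ denotes the fraction of covariates observed by exactly the sellers in $S$. We assume $w_i\equiv\sum_{S\ni i}w_S>0$ for all $i$.

### 3.2. Greedy Iterated Least Squares (GILS)

Since market size varies over time, each seller includes a fixed effect for every period. Fix $0<b_{\min}<b_{\max}$. After period $t$, seller $i$ solves
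$$\min\ \sum_{s\le t}\sum_k\big(D_{sk,i}-a_s+b\,p_{sk,i}-\gamma\cdot x_{sk}\big)^2$$
over $a_1,\dots,a_t\in\mathbb R$, $b\in[b_{\min},b_{\max}]$, and $\gamma$ supported on $I_i$. Ties are broken by any nonanticipating rule. Let $\hat b_{t,i}$ and $\hat\gamma_{t,i}$ be the minimizers, and let $\hat a_{t,i}$ be the average of the fitted effects. The next prices are
$$p_{t+1,k,i}=\frac{\hat a_{t,i}+\hat\gamma_{t,i}\cdot x_{t+1,k}}{2\hat b_{t,i}}+\zeta_{t+1,k,i}.\tag{2}$$
The first term maximizes fitted profit. We call $\ell_{t+1,i}=\hat a_{t,i}/(2\hat b_{t,i})$ the *list price*. In period 1 the prices are $\ell_1+\zeta_{1k}$, for an arbitrary vector $\ell_1$.

GILS is the case $\zeta=0$. To test robustness, we allow any perturbations chosen before the current shocks are drawn, provided that for all $t$
$$\sum_{s\le t}\sum_k|\zeta_{sk}|^2\le m\,\eta_t\tau_t,\qquad\tau_t\equiv1+\log t,\tag{3}$$
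where $\eta_t$ is a fixed sequence tending to zero.

### 3.3. Benchmarks and Mode of Convergence

For a positive vector $b$, define
$$p(b)=(B+\operatorname{diag}b)^{-1}\alpha .$$
At these prices the quantities $q=\alpha-Bp$ satisfy $q_i=b_ip_i$. This is the first-order condition of a seller who believes its demand slope is $b_i$. The Bertrand prices $p^{\rm B}$ correspond to $b_i=B_{ii}$. Inverse demand is $p=B^{-1}(\alpha-q)$, so the Cournot prices $p^{\rm C}$ correspond to $b_i=1/(B^{-1})_{ii}$.

We write $X_t=O(g_t)$ if, for every $\delta>0$, there is a constant $C$ such that with probability at least $1-\delta$ we have $|X_t|\le Cg_t$ for all $t$. We write $X_t=o(g_t)$ if $C$ can be replaced by a deterministic sequence tending to zero.

These bounds may depend on $\delta$, $B$, $\Sigma$, $(w_S)$, $(\alpha_t)$, $(\eta_t)$, $\ell_1$, $b_{\min}$ and $b_{\max}$. They may **not** depend on $m$, $N$, or the rules for ties and perturbations. Thus $\ell_t=p+o(1)$ means almost sure convergence, uniformly in the size of the data.

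## 4. Analysis of the Long-Run Prices

We first motivate the main definitions. Put $\lambda_i=1/(2b_i)$ and $\Lambda=\operatorname{diag}\lambda$, and let a subscript $S$ denote a principal submatrix. Suppose the slope estimates were frozen at $b$, and consider a covariate used by the sellers in $S$. After rescaling, the sensitivities of their prices to it behave, in logarithmic time, like an Ornstein–Uhlenbeck process with drift matrix $-\Lambda_SB_S$. Its stationary covariance $K^S(\lambda)$ solves
$$\Lambda_SB_SK^S+K^SB_S^\top\Lambda_S=\Lambda_S\Sigma_S\Lambda_S.\tag{4}$$
Pad $K^S$ with zeros to an $n\times n$ matrix and set
$$K(\lambda)=\sum_Sw_SK^S(\lambda).\tag{5}$$
A regression on prices with this covariance returns the slopes
$$\Psi_i(b)=\frac{(BK(\lambda))_{ii}}{K_{ii}(\lambda)}=B_{ii}-\sum_{j\ne i}|B_{ij}|\frac{K_{ij}(\lambda)}{K_{ii}(\lambda)}.\tag{6}$$
Proposition 1 in Appendix A proves that the actual estimates drift toward $\Psi(\hat b_t)$.

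### 4.1. Any Shared Covariate Raises Prices

**Theorem 1 (Bertrand prices require private covariates).** *Assume $b_{\min}<B_{ii}<b_{\max}$ for all $i$.*

*(a) If no two rivals share a covariate, then $\ell_t=p^{\rm B}+o(1)$.*

*(b) If some two rivals share a covariate, there is a deterministic $c>0$ such that $\ell_{t,i}\ge p_i^{\rm B}+c-o(1)$ for every seller $i$.*

*In both cases $\hat\gamma_{t,i}=o(\sqrt{\tau_t/t})$ for every $i$.*

The last statement implies that, when $\zeta=0$ and $m,N$ are fixed, the difference between each customer's price and the list price tends to zero almost surely. With $n=1$, part (a) says that one irrelevant covariate lets a monopolist learn the optimal price in this model.

### 4.2. The Limiting Prices

**Theorem 2 (Formula for the limit).** *Assume that $B_S^{-1}\Sigma_S$ is symmetric whenever $w_S>0$. Define*
$$\mu_i=\sum_{S\ni i}\frac{w_S}{w_i}\,\frac{(B_S^{-1}\Sigma_S)_{ii}}{\Sigma_{ii}},$$
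*and assume $b_{\min}<1/\mu_i<b_{\max}$ for all $i$. Then, for every $i$,*
$$\min_j\mu_j-o(1)\ \le\ 1/\hat b_{t,i}\ \le\ \max_j\mu_j+o(1).$$
*If all $\mu_i$ equal $\mu$, then $\ell_t=(B+\mu^{-1}I)^{-1}\alpha+o(1)$.*

### 4.3. Astrology Reports Turn Bertrand into Cournot

The next two statements follow by evaluating $\mu_i$. In both, $(b_{\min},b_{\max})$ is assumed to contain $1/\mu$.

**Corollary 1 (Cournot outcome).** *Suppose that $B$ is symmetric, the diagonal entries of $B^{-1}$ are equal, and $\Sigma=\sigma^2I$. If all sellers use the same $m\ge1$ covariates, then $\ell_t=p^{\rm C}+o(1)$.*

This covers interchangeable sellers and sellers placed symmetrically on a circle, with arbitrary market sizes $\alpha_i$. The solution of (4) explains the result. When the slopes are equal, $K$ is proportional to $B^{-1}$, so $BK$ is diagonal. Hence, in the data the sellers generate, variation in one seller's price is uncorrelated with its rivals' *sales*. That is the Cournot conjecture.

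**Corollary 2 (Bertrand, Cournot and monopoly).** *Suppose the sellers are interchangeable: they have equal $\alpha_i$, equal $B_{ii}$, equal $B_{ij}$ for $i\neq j$, and shocks of equal variance with pairwise correlation $\rho\in[0,1]$. Let a fraction $\omega$ of each seller's covariates be common to all sellers, and let the rest be private. Then $\ell_t=(B+\mu^{-1}I)^{-1}\alpha+o(1)$, where*
$$\mu=(1-\omega)\,\mu^{\rm B}+\omega(1-\rho)\,\mu^{\rm C}+\omega\rho\,\mu^{\rm M}.\tag{7}$$
*Here $\mu^{\rm B}=1/B_{11}$, $\mu^{\rm C}=(B^{-1})_{11}$ and $\mu^{\rm M}=1/\sum_jB_{1j}$ are the ratios of markup to quantity under Bertrand competition, Cournot competition and joint monopoly.*

**Remark 1.** The results can withstand standard forced experimentation. Take $N=2m$ and a horizon of $m$ periods, so that there are $T\asymp m^2$ customers in total. Perturbations of total squared size at most $C\sqrt T$ satisfy (3) with $\eta_t=C'/\tau_t$. This is the order used by Keskin and Zeevi (2014). By uniformity in $m$, the final list prices converge in probability to the stated limits as $T\to\infty$, even when the sellers experiment independently.

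## 5. Numerical Illustration

Consider two sellers with expected demands $1-p_i+0.9p_j$. The table lists the limiting price computed from (7). The Bertrand, Cournot and monopoly prices are $0.91$, $3.45$ and $5$.

| | $\omega=0$ | $\omega=0.1$ | $\omega=0.5$ | $\omega=1$ |
|---|---|---|---|---|
| $\rho=0$ | 0.91 | 1.25 | 2.38 | 3.45 |
| $\rho=0.5$ | 0.91 | 1.43 | 3.01 | 4.33 |
| $\rho=1$ | 0.91 | 1.60 | 3.55 | 5.00 |

With independent shocks, sharing one covariate in ten raises the limiting markup by more than a third. Correlated shocks have no effect unless some covariate is shared.

## 6. Conclusions and Discussion

Data that say nothing about demand, costs or competitors can move a market from the Bertrand to the Cournot equilibrium, and even to monopoly. So the competitive effect of a common data source cannot be judged from its information content alone.

The results have several limits.

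- The fixed effects are essential to our proof, because they keep movements of the list price out of the slope estimate. We make no claim about regressions without them, or about covariates that do affect demand.
- Price dispersion accumulates at rate $m\log t$, so convergence should be expected to be slow. We prove no rate, and experimentation beyond (3) may outweigh the effect.
- Demand is linear and the noise is Gaussian.
- For general asymmetric markets with three or more sellers and shared covariates, we prove that prices stay above the Bertrand level, but not that they converge.

## Appendix A. Proofs

Let $[\beta]$ denote coordinatewise projection onto $[b_{\min},b_{\max}]$. Positive constants $c,C$ may change from line to line and obey the conventions of Section 3.3. We first deduce the theorems from the following proposition, and then prove it in Section A.3.

**Proposition 1 (Averaging).** *We have $\hat\gamma_{t,i}=o(\sqrt{\tau_t/t})$ and $\ell_{t+1}=p(\hat b_t)+o(1)$. Moreover, $\hat b_t=[\beta_t]+o(1)$ for a process $\beta_t\in\mathbb R^n$ with the following property.*

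*For each $\delta>0$ there are $c,C$ such that, for each $h\in(0,1)$, there are deterministic times $t_1<t_2<\cdots$, not depending on $m,N$, for which the following holds with probability at least $1-\delta$. For all $k$ and $i$, we have $|\beta_{t_k}|\le C$ and $|\beta_t-\beta_{t_k}|\le Ch$ on $[t_k,t_{k+1}]$, and for some $\theta_{k,i}\in[ch,1]$,*
$$\big|\beta_{t_{k+1},i}-(1-\theta_{k,i})\beta_{t_k,i}-\theta_{k,i}\Psi_i([\beta_{t_k}])\big|\le Ch^2.\tag{8}$$

### A.1. Proof of Theorem 1

**Lemma 1.** *The matrix $K(\lambda)$ is smooth and homogeneous of degree one in $\lambda>0$. Its entries are nonnegative and its diagonal is positive. The entry $K_{ij}$ is zero if $i,j$ share no covariate, and positive if they are rivals who share one. Finally,*
$$(BK(\lambda))_{ii}=w_i\Sigma_{ii}\lambda_i/2.\tag{9}$$

*Proof.* The matrix $\mathsf C=\Lambda_SB_S$ has nonpositive off-diagonal entries and positive row sums. Hence $e^{-u\mathsf C}$ decays exponentially and is entrywise nonnegative. For $u>0$, its diagonal entries and its entries for rivals are positive. The equation $\mathsf CX+X\mathsf C^\top=G$ has the unique solution
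$$X=\int_0^\infty e^{-u\mathsf C}Ge^{-u\mathsf C^\top}du.\tag{10}$$
This gives the sign statements. Smoothness and homogeneity follow from unique solvability of (4). The diagonal of (4) gives (9). ∎

Let $\bar b_i$ be the maximum of $\Psi_i$ on $[b_{\min},b_{\max}]^n$. By (8),
$$(\beta_{t_{k+1},i}-\bar b_i)^+\le(1-ch)(\beta_{t_k,i}-\bar b_i)^++Ch^2 .$$
So $\beta_{t,i}\le\bar b_i+Ch$ after a deterministic time. Since $h$ is arbitrary,
$$\hat b_{t,i}\le b_i^\circ+o(1),\qquad b_i^\circ\equiv\max(\bar b_i,b_{\min}).$$

In case (a), Lemma 1 and (6) give $\Psi_i\equiv B_{ii}$. The same argument then applies from below, and $\hat b_{t,i}=B_{ii}+o(1)$. Proposition 1 gives $\ell_t=p^{\rm B}+o(1)$.

In case (b), Lemma 1 and compactness give $b_i^\circ\le B_{ii}$ for all $i$, with strict inequality for some $i$. Now
$$p(b)-p(b')=(B+\operatorname{diag}b)^{-1}\operatorname{diag}(b'-b)\,p(b').$$
The inverse has strictly positive entries, by its Neumann series and connectedness. In particular $p(b')>0$. Therefore $\ell_t\ge p(b^\circ)-o(1)$, and $p(b^\circ)$ exceeds $p^{\rm B}$ in every coordinate. ∎

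### A.2. Proof of Theorem 2

**Lemma 2 (Maximum principle).** *Let $b^*\in(b_{\min},b_{\max})^n$ and $\lambda_i^*=1/(2b_i^*)$. Suppose that for every scalar $y>0$ and every positive vector $\lambda$,*
$$\lambda\le y\lambda^*\quad\Longrightarrow\quad K_{ii}(\lambda)\le y\,w_i\Sigma_{ii}(\lambda_i^*)^2\ \text{ for all }i.\tag{11}$$
*Then $\hat b_t\ge b^*-o(1)$. If instead (11) holds with both inequalities reversed, then $\hat b_t\le b^*+o(1)$.*

*Proof.* At time $t_k$, put $b=[\beta_{t_k}]$ and $r_i=b_i/b_i^*$. Taking $y=1/\min_jr_j$ in (11) and using (9) gives
$$\Psi_i(b)/b_i^*\ \ge\ (\min_jr_j)/r_i .$$
Let $d_i=1-\beta_{t_k,i}/b_i^*$ and $d=\max_id_i$. Fix a small $\epsilon>0$ and suppose $d\ge\epsilon$. Projection moves each coordinate toward $b_i^*$, so $\min_jr_j\ge1-d$. Also $\min_jr_j\ge b_{\min}/b_{\max}$.

If $d_i\ge\epsilon/2$, then $r_i\le1-\epsilon/2$, because $b^*$ is interior. Hence $1-\Psi_i(b)/b_i^*\le d-c\epsilon$. By (8), the next value of $d_i$ is at most $d-ch\epsilon+Ch^2$. If $d_i<\epsilon/2$, its next value is at most $\epsilon/2+Ch$.

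Choose $h$ small relative to $\epsilon$. Then $d$ falls by at least $ch\epsilon$ in each step that starts with $d\ge\epsilon$. It is bounded initially and rises by at most $Ch$ in any step. Thus $\beta_{t,i}\ge(1-2\epsilon)b_i^*$ for all $i$ after a deterministic time. This proves the first claim.

In the reversed case, $\Psi_i(b)/b_i^*\le(\max_jr_j)/r_i$. Put $d_i=\beta_{t_k,i}/b_i^*-1$. If $d\ge\epsilon$ and $d_i\ge\epsilon/2$, then
$$\Psi_i(b)/b_i^*-1\le\frac{1+d}{1+\epsilon/2}-1\le d-c\epsilon,$$
and the rest of the argument is unchanged. ∎

To prove Theorem 2, suppose $\lambda_j\le a$ for all $j$. The matrix $K^0=\frac a2B_S^{-1}\Sigma_S$ is symmetric, so
$$\Lambda_SB_SK^0+K^0B_S^\top\Lambda_S=\tfrac a2(\Lambda_S\Sigma_S+\Sigma_S\Lambda_S).$$
Subtracting (4) shows that $K^0-K^S$ is given by (10), with
$$G_{jk}=\Sigma_{jk}\big(a(\lambda_j+\lambda_k)/2-\lambda_j\lambda_k\big)\ge0.$$
Thus $K^S\le K^0$ entrywise, and
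$$K_{ii}(\lambda)\le\tfrac a2\,w_i\Sigma_{ii}\mu_i .$$
This verifies (11) when every $\lambda_i^*$ equals $\frac12\max_j\mu_j$.

If $\lambda_j\ge a$ for all $j$, these inequalities reverse. This verifies the reversed condition when every $\lambda_i^*$ equals $\frac12\min_j\mu_j$. Lemma 2 gives the bounds on $\hat b_t$, and Proposition 1 gives the prices. ∎

### A.3. Proof of Proposition 1

#### A.3.1. The recursion for price sensitivities

Let $H$ be an $N\times(N+1)$ matrix with orthonormal rows orthogonal to the constant vector. Multiplying each period's data by $H$ eliminates the fixed effects. The covariates become an $N\times m$ standard Gaussian matrix $X_t$. The shocks become an independent matrix $e_t$ with i.i.d. $N(0,\Sigma)$ rows. Prices and demands become
$$P_t=X_t\phi_{t-1}/\sqrt N+\Xi_t\qquad\text{and}\qquad e_t-P_tB^\top .$$
Here $\Xi_t$ is the transformed perturbation, $\phi_0=0$, and $\phi_t$ is the $m\times n$ matrix with columns $\sqrt N\hat\gamma_{t,i}/(2\hat b_{t,i})$. Let $\lambda_{t,i}=1/(2\hat b_{t,i})$ and $\Lambda_t=\operatorname{diag}\lambda_t$. Call $\Lambda$ *admissible* if it comes from slopes in $[b_{\min},b_{\max}]$.

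We use $|\cdot|$ for the Frobenius norm. For arrays with $m$ rows, set $\|A\|=|A|/\sqrt m$, with corresponding inner product $\langle\cdot,\cdot\rangle$. For a sequence of such arrays, set
$$\mathcal N_{s,t}(A)=\sum_{s\le r<t}\|A_r\|^2/r^2,\qquad\mathcal N_t=\mathcal N_{1,t}.$$

Define $Q_t=X_t^\top X_t/N$, $\xi_t=X_t^\top e_t/\sqrt N$, and
$$V_t=\sum_{s\le t}Q_s,\quad W_t=\sum_{s\le t}\xi_s,\quad A_t=\sum_{s<t}\phi_s,\quad Y_t=t\phi_t,\quad J_t=\frac1m\sum_{s<t}\phi_s^\top\phi_s .$$
Then $R_t\equiv\sum_{s\le t}X_s^\top P_s/\sqrt N$ equals $A_t+M_t+Z_t$, where
$$M_t=\sum_{s\le t}(Q_s-I)\phi_{s-1},\qquad Z_t=\sum_{s\le t}X_s^\top\Xi_s/\sqrt N .$$

Let $V_t^{(i)}$ be the submatrix of $V_t$ indexed by $I_i$. By the normal equations for $\gamma$, column $i$ of $\phi_t$ equals $(V_t^{(i)})^{-1}$ times column $i$ of $R_t/2+(W_t-R_tB^\top)\Lambda_t$, both columns being restricted to $I_i$.

Let $\mathcal P$ set to zero the entries $(l,i)$ with $l\notin I_i$, and define $\mathcal L_\Lambda A=\mathcal P(A/2-AB^\top\Lambda)$. We obtain
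$$Y_t=\mathcal L_{\Lambda_t}A_t+\mathcal PW_t\Lambda_t+E_t,\qquad A_{t+1}=A_t+Y_t/t,\tag{12}$$
where, with $v_t=\max_i\|t(V_t^{(i)})^{-1}-I\|_{\rm op}$,
$$\|E_t\|\le C(1+v_t)(\|M_t\|+\|Z_t\|)+Cv_t(\|A_t\|+\|W_t\|).\tag{13}$$

**Lemma 3 (Stability).** *Suppose that $U_{r+1}=U_r+(\mathcal L_{\Lambda_r}U_r+F_r)/r$ for $r\ge s$, where the $\Lambda_r$ are admissible, $\mathcal PU_s=U_s$ and $\mathcal PF_r=F_r$. Then, for $t\ge s$,*
$$\frac{\|U_t\|}{\sqrt t}\le C\Big(\frac st\Big)^c\frac{\|U_s\|}{\sqrt s}+C\sum_{s\le r<t}\Big(\frac rt\Big)^c\frac{\|F_r\|}{r^{3/2}},\tag{14}$$
$$\|U_t\|^2/t+\mathcal N_{s,t}(U)\le C\big(\|U_s\|^2/s+\mathcal N_{s,t}(F)\big).\tag{15}$$

*Proof.* Consider a row whose covariate is used by the set $S$, and view it as a vector in $\mathbb R^S$. At step $r$ it is multiplied by $(1+\frac1{2r})I-\frac1r\Lambda_{r,S}B_S$. For large $r$, this matrix is nonnegative with row sums at most $1+(\frac12-c)/r$, for some $c\in(0,\frac12)$. Products from step $r$ to step $t$ therefore have norm at most $C(t/r)^{1/2-c}$. This gives (14).

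For (15), square (14), use Cauchy–Schwarz, and sum with weights $1/t$. The sums $\sum_{r<t}(r/t)^c/r$ and $\sum_{t\ge r}(r/t)^c/t$ are both bounded. ∎

#### A.3.2. The system with frozen slopes

We use the following fact repeatedly.

**(F)** If $\mathbb E\max_{r\le t}|\nu_r|^2\le C\tau_t$ for all $t$, then $\nu_t=O(\tau_t^{2/3})$.

To see this, apply Markov's inequality on each range $\tau_t\le2^k$ and sum over $k$. By stopping and Doob's inequality, the conclusion also holds for a martingale whose conditional variances sum to $O(\tau_t)$.

**Lemma 4.** *(a) $v_t=O(t^{-1/4})$ and $\|V_t\|_{\rm op}=O(t)$.*

*(b) Fix an admissible $\Lambda$. Let $U_1=\mathcal P\xi_1\Lambda$ and $U_{t+1}=U_t+\mathcal L_\Lambda U_t/t+\mathcal P\xi_{t+1}\Lambda$. Then*
$$\|U_t\|^2=o(t\tau_t),\qquad\sum_{r<t}\frac{U_r^\top U_r}{mr^2}=\tau_tK(\lambda)+o(\tau_t).$$

*(c) $\|W_t\|^2=o(t\tau_t)$ and $\mathcal N_t(W)=\tau_t\operatorname{tr}\Sigma+o(\tau_t)$.*

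*Proof.* (a) With probability at least $1-2e^{-u^2/2}$, all singular values of an $Nt\times m$ standard Gaussian matrix lie within $\sqrt m+u$ of $\sqrt{Nt}$ (Davidson and Szarek 2001, Theorem II.13). Taking $u=t^{1/4}$ and a union bound handles all large $t$.

For the remaining $t$, monotonicity of $V_t$ reduces the claim to uniform tightness of $\|V_1^{-1}\|_{\rm op}$. For large $N$ this follows from $m\le N/2$ and $u=\sqrt N/10$. Only finitely many other pairs $(m,N)$ remain, and for each of them $V_1$ is almost surely invertible.

(b) The $\xi_t$ are i.i.d. and centered. Each row has covariance $\Sigma$, and $\mathbb E\|\xi_t\|^4\le C$. By the product bound in Lemma 3, $U_t$ is a sum of independent centered terms with $L^4$ norms at most $C(t/r)^{1/2-c}$, for $r\le t$. Expanding the fourth power gives $\mathbb E\|U_t\|^4\le Ct^2$.

Fix $S$ and put $\mathsf C=\Lambda_SB_S$. Let $G_t=\frac1{mt}\sum uu^\top$, summed over the rows $u\in\mathbb R^S$ of $U_t$ whose covariates are used by exactly $S$. Expanding the recursion gives
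$$G_{t+1}-G_t=\frac1t\big(w_S\Lambda_S\Sigma_S\Lambda_S-\mathsf CG_t-G_t\mathsf C^\top\big)+\chi_{t+1}+\chi_t'.$$
Here $\chi_{t+1}$ is a martingale difference with $\mathbb E|\chi_{t+1}|^2\le C/t$, and $|\chi'_t|\le C(1+|G_t|)/t^2$.

Let $\Delta_t=\sum_{r<t}G_r/r-w_S\tau_tK^S$. Summing and using (4) gives
$$G_t=-\mathsf C\Delta_t-\Delta_t\mathsf C^\top+\nu_t,\tag{16}$$
where $\nu_t=O(\tau_t^{2/3})$ by Doob's inequality and (F). Consequently
$$\Delta_{t+1}=\Delta_t-(\mathsf C\Delta_t+\Delta_t\mathsf C^\top)/t+O(\tau_t^{2/3})/t.$$
For large $t$, the linear part contracts the largest absolute entry by a factor $1-c/t$. Hence $\Delta_t=O(\tau_t^{2/3})$, and (16) gives $G_t=O(\tau_t^{2/3})$. Summing over $S$ proves (b).

(c) Repeat the proof of (b) using all rows and columns, with $\mathsf C$ replaced by $I/2$ and the noise multiplier $\Lambda$ replaced by $I$. ∎

#### A.3.3. Bounds for the actual system

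The next two lemmas assume nothing about how quickly $\Lambda_t$ changes.

**Lemma 5.** *We have $\mathcal N_t(E)=o(\tau_t)$. Each of $\|A_t\|^2$, $\|Y_t\|^2$ and $\|R_t\|^2$ is $o(t\tau_t)$. Uniformly in $s\le t$,*
$$\mathcal N_{s,t}(W)+\mathcal N_{s,t}(A)+\mathcal N_{s,t}(Y)\le C(\tau_t-\tau_s)+o(\tau_t).\tag{17}$$

*Proof.* Let $\mathcal G_t$ be the event that $v_r\le C_0r^{-1/4}$ and $\|V_r\|_{\rm op}\le C_0r$ for all $r\le t$. By Lemma 4(a), we can choose $C_0$ so that all these events hold with probability at least $1-\delta$.

We first bound $Z$ on $\mathcal G_t$. Let $z_k^2$ be the sum of $|\Xi_s|^2/m$ over $s\le t$ with $2^k\le s<2^{k+1}$. If $r\le t$ and $2^j\le r<2^{j+1}$, splitting $Z_r$ into these blocks gives $\|Z_r\|\le C\sum_{k\le j}2^{k/2}z_k$. Thus $\|Z_r\|^2/r\le C\sum_{k\le j}2^{(k-j)/2}z_k^2$. By (3),
$$\|Z_t\|^2/t+\mathcal N_{t+1}(Z)\le C\sum_kz_k^2\le C\eta_t\tau_t.\tag{18}$$

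Next let $g_t=\sum_{r\le t}\mathbb E[\|\phi_r\|^2;\mathcal G_r]$. On $\mathcal G_t$, the matrix $M_t$ agrees with the martingale $\sum_{s\le t}(Q_s-I)\phi_{s-1}\mathbf 1_{\mathcal G_{s-1}}$. Since $\mathbb E(Q_s-I)^2=\frac{m+1}NI\preceq I$, this martingale has expected squared $\|\cdot\|$-norm at most $g_{t-1}$. Cauchy–Schwarz gives $\mathbb E[\|A_t\|^2;\mathcal G_t]\le tg_{t-1}$.

By (12) and (15),
$$\sum_{r\le t}\|\phi_r\|^2\le C\mathcal N_{t+1}(W)+C\mathcal N_{t+1}(E).$$
Apply this up to the last $r\le t$ for which $\mathcal G_r$ holds. Taking expectations and using (13) and (18) gives
$$g_t\le C\tau_t+C\sum_{r\le t}r^{-3/2}g_{r-1}.$$
Gronwall's inequality yields $g_t\le C\tau_t$.

By Doob's inequality and (F), both $\|M_t\|$ and $(\sum_{r<t}\|\phi_r\|^2)^{1/2}$ are therefore $O(\tau_t^{2/3})$. In particular $\|A_t\|=O(t^{1/2}\tau_t^{2/3})$. Now (13) gives $\|E_t\|\le C\|Z_t\|+O(t^{1/3})$, so
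$$\|E_t\|^2/t+\mathcal N_t(E)=o(\tau_t).$$

Finally, for the realized sequence $\Lambda_t$, split $A_t$ into its responses to the two forcing terms in (12). By (14), the response to $\mathcal PW\Lambda$ has norm at most $C\sqrt t\max_{r\le t}\|W_r\|/\sqrt r$. The response to $E$ is controlled by (15). Thus $\|A_t\|^2=o(t\tau_t)$, and the bounds on $Y_t$ and $R_t$ follow. Lemma 4(c), (15) on $[s,t]$, and (12) give (17). ∎

Since $m\le N$, we have $|\hat\gamma_{t,i}|\le C\|\phi_t\|=o(\sqrt{\tau_t/t})$. This is the first claim of Proposition 1. For the rest, define
$$\beta_{t,i}=(BJ_t)_{ii}/J_{t,ii},$$
with $\beta_{t,i}=0$ if the denominator vanishes.

**Lemma 6.** *We have $J_{t,ii}\ge c\tau_t-o(\tau_t)$ for every $i$, and $\hat b_t=[\beta_t]+o(1)$.*

*Proof.* Let $q_t$, $u_t$ and $\xi'_t$ be the $i$th columns of $\mathcal P(W_t-A_tB^\top)$, $\mathcal P(\phi_tB^\top)$ and $\mathcal P\xi_t$. Then $q_{r+1}=q_r-u_r+\xi'_{r+1}$, so
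$$\|\xi'_{r+1}\|^2\le\|q_{r+1}\|^2-\|q_r\|^2+2\|q_r\|\|u_r\|-2\langle q_r-u_r,\xi'_{r+1}\rangle .$$
Divide by $r+1$ and sum over $r<t$. By (F), the left side becomes $w_i\Sigma_{ii}\tau_t+o(\tau_t)$. By (17) and (F), the martingale on the right is $o(\tau_t)$. Summation by parts, Lemma 5 and Cauchy–Schwarz give
$$w_i\Sigma_{ii}\tau_t\le\mathcal N_t(q)+C\sqrt{\tau_t\mathcal N_t(q)}+o(\tau_t).$$
Hence $\mathcal N_t(q)\ge c\tau_t$ for large $t$.

By (12), $\lambda_{t,i}q_t$ is column $i$ of $Y_t-A_t/2-E_t$. Hardy's inequality gives $\mathcal N_t(A_{\cdot,i})\le4J_{t,ii}$. Thus $\mathcal N_t(q)\le CJ_{t,ii}+o(\tau_t)$, which proves the first claim.

Eliminating $\gamma$ from seller $i$'s regression leaves a quadratic in $b$. Its unconstrained minimizer is
$$\tilde b_{t,i}=\frac{\sum_{s\le t}P_{s,i}^\top(P_sB^\top-e_s)_i-R_{t,i}^\top(V_t^{(i)})^{-1}(R_tB^\top-W_t)_i}{\sum_{s\le t}|P_{s,i}|^2-R_{t,i}^\top(V_t^{(i)})^{-1}R_{t,i}},$$
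where vectors next to $(V_t^{(i)})^{-1}$ are restricted to $I_i$. Whenever the denominator is positive, $\hat b_{t,i}=[\tilde b_{t,i}]$. Divide the numerator and denominator by $m$, and estimate the terms as follows.

- The two terms containing $(V_t^{(i)})^{-1}$ are $o(\tau_t)$, by Lemmas 4 and 5.
- The martingale $\frac1m\sum_s\phi_{s-1}^\top(Q_s-I)\phi_{s-1}$ has conditional variances at most $C\|\phi_{s-1}\|^4=O(\tau_s^2/s^2)$. So (F), (3) and Cauchy–Schwarz give $\frac1m\sum_{s\le t}P_s^\top P_s=J_t+o(\tau_t)$.
- The martingale $\frac1m\sum_{s\le t}P_{s,i}^\top e_{s,i}$ then has conditional variances summing to $O(\tau_t)$, so it is $o(\tau_t)$.

Since $J_t=O(\tau_t)$, the first claim gives $\tilde b_{t,i}=\beta_{t,i}+o(1)$ for large $t$. ∎

#### A.3.4. Averaging

Fix $\delta$ and work on an event where the preceding bounds hold. By (17) and Lemma 6, for large $s$ we have $|\beta_s|\le C$, and
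$$|\beta_t-\beta_s|+|\hat b_t-\hat b_s|\le C\,\frac{\tau_t-\tau_s}{\tau_s}+o(1)\qquad\text{whenever }\tau_s\le\tau_t\le2\tau_s.\tag{19}$$

Now fix $h\in(0,1)$ and a finite $h$-net of admissible $\Lambda$. We also require the bounds of Lemma 4(b) at every point of the net. This affects only how large $s$ must be below. The constants $c,C$ do not depend on $h$.

Let $s$ be large and $\tau_s\le\tau_t\le(1+h)\tau_s$. Choose $\Lambda$ in the net within $h$ of $\Lambda_s$, and let $U$ be its frozen process. By (19), $|\Lambda_r-\Lambda|\le Ch$ on $[s,t]$. Put $\tilde Y_r=\mathcal L_\Lambda A_r+\mathcal PW_r\Lambda$. Then
$$Y_r-\tilde Y_r=\mathcal P(W_r-A_rB^\top)(\Lambda_r-\Lambda)+E_r,$$
so Lemma 5 gives $\mathcal N_{s,t}(Y-\tilde Y)\le Ch^3\tau_s$. Moreover,
$$\tilde Y_{r+1}=\tilde Y_r+\mathcal L_\Lambda Y_r/r+\mathcal P\xi_{r+1}\Lambda .$$
Thus $\tilde Y-U$ satisfies the recursion of Lemma 3 with forcing $\mathcal L_\Lambda(Y-\tilde Y)$. Its initial value satisfies $\|\tilde Y_s-U_s\|^2/s=o(\tau_s)$. By (15),
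$$\mathcal N_{s,t}(Y-U)\le Ch^3\tau_s.$$

Both $\mathcal N_{s,t}(Y)$ and $\mathcal N_{s,t}(U)$ are at most $Ch\tau_s$. Cauchy–Schwarz, Lemma 4(b) and the Lipschitz continuity of $K$ now give
$$\big|J_t-J_s-(\tau_t-\tau_s)K(\lambda_s)\big|\le Ch^2\tau_s.\tag{20}$$

Take $t_1$ large, and let $t_{k+1}$ be the last $t$ with $\tau_t\le(1+h)\tau_{t_k}$. For $s=t_k$ and $t=t_{k+1}$, put
$$\theta_{k,i}=\frac{(\tau_t-\tau_s)K_{ii}(\lambda_s)}{J_{s,ii}+(\tau_t-\tau_s)K_{ii}(\lambda_s)}\in[ch,1].$$
Substituting (20) into the definition of $\beta_t$ gives (8) with $\Psi_i(\hat b_s)$ in place of $\Psi_i([\beta_s])$. Lemma 6 allows us to exchange the two. The bound on $|\beta_t-\beta_{t_k}|$ follows from (19).

#### A.3.5. The list prices

The estimate $\hat a_{t,i}$ is the average of $D_i+\hat b_{t,i}p_i-\hat\gamma_{t,i}\cdot x$ over all past customers. The mean covariate vector of period $s$ has uniformly bounded eighth moment, so it is $O(s^{1/4})$. By the bound on $\hat\gamma$, covariates contribute $o(1)$ both to $\hat a_t$ and to the average past price. By (3), so do the perturbations. The average shock is also $o(1)$.

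With $L_t=\frac1t\sum_{s\le t}\ell_s$, it follows that
$$\ell_{t+1}=\tfrac12L_t+\Lambda_t(\alpha-BL_t)+o(1)=L_t-(\tfrac12I+\Lambda_tB)\big(L_t-p(\hat b_t)\big)+o(1).\tag{21}$$
Also $L_{t+1}=L_t+(\ell_{t+1}-L_t)/(t+1)$. For large $t$, the matrix $I-(\frac12I+\Lambda_tB)/(t+1)$ has maximum absolute row sum at most $1-\frac1{2(t+1)}$. Hence $L_t=O(1)$.

Fix $k>1$ and iterate from time $t/k$ to time $t$. This gives
$$|L_t-p(\hat b_t)|\le Ck^{-1/2}+C\max_{t/k\le r\le t}|\hat b_r-\hat b_t|+o(1).$$
The maximum is $o(1)$ by (19), because $\tau_t-\tau_r\le\log k$. Since $k$ is arbitrary, $L_t=p(\hat b_t)+o(1)$. Then (21) gives $\ell_{t+1}=p(\hat b_t)+o(1)$. This completes the proof of Proposition 1. ∎

## Appendix B. Extension to Asymmetric Duopolies

With two sellers, no symmetry is needed for convergence. Put $\kappa_1=-B_{12}$, $\kappa_2=-B_{21}$ and
$$\Gamma=\frac{2B_{11}B_{22}\Sigma_{12}+\kappa_1B_{11}\Sigma_{22}+\kappa_2B_{22}\Sigma_{11}}{\det B}.$$

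**Theorem 3 (Every duopoly converges).** *Let $n=2$. The equations*
$$B_{ii}-b_i=\frac{w_{\{1,2\}}}{w_i}\cdot\frac{\kappa_i\Gamma}{\Sigma_{ii}}\cdot\frac{b_i^2}{B_{11}b_2+B_{22}b_1},\qquad i=1,2,$$
*have a unique positive solution $b^*$. If $b^*\in(b_{\min},b_{\max})^2$, then $\ell_t=p(b^*)+o(1)$.*

*Proof.* Solving the three linear equations (4) for $S=\{1,2\}$, and using (9), gives
$$K_{12}(\lambda)=\frac{w_{\{1,2\}}\Gamma\,\lambda_1\lambda_2}{2(B_{11}\lambda_1+B_{22}\lambda_2)},\qquad K_{ii}(\lambda)=\frac{w_i\Sigma_{ii}\lambda_i/2+\kappa_iK_{12}(\lambda)}{B_{ii}} .$$
Each $K_{ii}$ is nondecreasing in both coordinates and homogeneous of degree one. The map with coordinates $\sqrt{K_{ii}(\lambda)/(w_i\Sigma_{ii})}$ is therefore a contraction with factor $1/2$ in the complete metric $\max_i|\log\lambda_i-\log\lambda_i'|$.

Its unique fixed point $\lambda^*$ satisfies $K_{ii}(\lambda^*)=w_i\Sigma_{ii}(\lambda_i^*)^2$. With $b_i^*=1/(2\lambda_i^*)$, these are the stated equations. Monotonicity and homogeneity give (11) in both directions. Lemma 2 and Proposition 1 finish the proof. ∎
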